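\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tv}{\mathsf{TV}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Optimal Approximation Factor\\ in Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose we know $n$ distributions and can sample from an unknown distribution $p$, whose total variation distance to the nearest of them is $\opt$. How well can we approximate $p$?

Bousquet, Kane and Moran proved that error $2\cdot\opt+\eps$ is attainable, and it was recently shown that $O(\log(n/\delta)/\eps^2)$ samples suffice. These proofs go through weighted barycenters of the $n$ distributions, which they handle by the minimax theorem or by weighted quantiles.

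We give a one-page proof, with the optimal sample complexity and on any measurable space, in which no optimization problem is solved. Each candidate proposes to shrink the current estimate slightly wherever the estimate exceeds that candidate, and the proposals are mixed by Bayes' rule. The analysis consists of two telescoping sums and one application of the Azuma--Hoeffding inequality. We also give a short joint proof of the two known lower bounds: factor $2$ for all learners and factor $3$ for proper ones.
\end{abstract}

\section{Introduction}

In agnostic density estimation, a learner sees independent samples from an arbitrary distribution $p$ and has to compete, in total variation, with the best member of a known finite class $\Q$. The main theorem of \citet{BKM19} says that the learner can come within a factor $2$ of the best member, provided that it may output a distribution outside $\Q$. This note gives an elementary proof of that theorem. As in their paper, the resource we count is samples, and running time is ignored.

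\subsection{Why Another Proof?}

The classical factor $3$ bound takes a few lines, and it looks at $p$ only through sets on which one known density exceeds another. The existing proofs of the factor $2$ bound need a more delicate object. For given weights $w$, they study the barycenter problem
\begin{equation}\label{eq:bary}
\min_q\ \sum_i w(i)\,\tv(q,q_i),
\end{equation}
or a relaxation of it, and extract from it $n$ test functions that certify optimality. These functions have to balance one another at every point of the domain, so they must be constructed jointly. We show that this step can be dropped. Our tests are the plain sets $\{u>q_i\}$, where $u$ is the current estimate, and they need not be balanced.

\subsection{Problem Definition}

Let $\Q=\{q_1,\dots,q_n\}$ be a class of probability distributions on a measurable space $\X$. For a target distribution $p$ on $\X$, write
\[
\tv(p,q)=\sup_A\,\{p(A)-q(A)\},\qquad \opt=\min_i\tv(p,q_i),
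\]
where $A$ ranges over measurable sets. Call $\Q$ \emph{$\alpha$-learnable} with sample complexity $m(\eps,\delta)$ if some algorithm, given $\eps,\delta\in(0,1)$ and at least $m(\eps,\delta)$ independent samples from any $p$, returns with probability at least $1-\delta$ a distribution $q$ with $\tv(p,q)\le\alpha\cdot\opt+\eps$. The algorithm is \emph{proper} if its output always lies in $\Q$.

\subsection{Previous Related Work}

\citet{yatracos85} obtained factor $3$ with a proper algorithm (see also \citealp{DL01}), and \citet{MS08} obtained factor $2$ for $n=2$. \citet{BKM19} proved factor $2$ for all $n$ in two ways. Both apply the minimax theorem to~\eqref{eq:bary}. One continues with adaptive data analysis, and the other with a VC bound for the dual solutions. They also showed that proper algorithms cannot beat $3$, and noted that by \citet{CDSS14} no algorithm can beat~$2$. \citet{BBEKM21} kept the minimax step and reduced the sample complexity to $\tilde O(\log n/\eps^2)$ for constant~$\delta$.

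\paragraph{The closest proofs.}
The optimal sample complexity $O(\log(n/\delta)/\eps^2)$ for factor $2$ is due, independently, to \citet{KST26} and \citet{AACSSZ26}. The latter paper subsumes a proper algorithm of \citet{Zou26}. These works run multiplicative weights over the candidates, spend one sample of $p$ per round, apply a martingale inequality, and average over the rounds. Our proof shares this outline, and differs in what a round does.

The simplest earlier proof we know is that of the ``ideal algorithm'' in \citet[Sections 2.1--2.3]{KST26}. It relaxes the problem to unnormalized densities and adds a constraint on their mass. In each round it minimizes the weighted constraints by a pointwise weighted quantile. It then finds balanced subgradients, by the Moreau--Rockafellar rule or by fractional tie-breaking, and rescales the gains according to the mass of the minimizer. A last step shows that the output can be normalized. \citet{AACSSZ26} also use quantiles, fractional tests and a final rounding, with $2n$ constraints. Here all of these steps are replaced by the formula~\eqref{eq:T} and Lemma~\ref{lem:step}, and every iterate is a probability density. Those two papers also obtain fast running times, which we do not claim.

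\paragraph{Other borrowed ideas.}
Correcting a distribution along a test that distinguishes it from the target is a familiar boosting argument; see \citet{TTV09} and, for the multiplicative form with a logarithmic potential, \citet{HR10}. Letting a player make multiplicative updates in place of best responses is standard in repeated games \citep{FS99}. The telescoping of Bayesian mixtures and the averaging of their predictions are classical; see \citet{Barron87} and \citet[Chapter 9]{CBL06}.

\subsection{Main Results}

\begin{theorem}[Upper bound]\label{thm:ub}
Let $\Q=\{q_1,\dots,q_n\}$ be distributions on a measurable space, let $\eps,\delta\in(0,1)$, and let
\[
m\ \ge\ \frac{50\ln(2n/\delta)}{\eps^2}.
\]
For every target $p$, the algorithm in Figure~\ref{fig:alg}, run on $m$ independent samples from $p$, outputs a distribution $q$ such that with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
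\tv(q,q_i)\le\tv(p,q_i)+\eps\qquad\text{for all } i.
\end{equation}
In that event $\tv(p,q)\le 2\cdot\opt+\eps$. Hence every finite class is $2$-learnable.
\end{theorem}

This contains Theorem~1 of \citet{BKM19}, together with all the sample complexity bounds in their Theorems~8 and~9, and it does not need their standing assumption that the minimax theorem holds on the domain. The idea of aiming for~\eqref{eq:goal} is theirs. The proof is in Section~\ref{sec:ub}.

To make the determination of the optimal factors self-contained, Section~\ref{sec:lb} reproves the known lower bounds.

\begin{theorem}[Lower bounds]\label{thm:lb}
For every integer $k\ge3$ there is a class of two densities on $[0,1]$ with the following property. For every $m$ and every, possibly randomized, algorithm that uses $m$ samples, there is a target $p$ with $\opt=\frac1{2(k-1)}$ for which the output $q$ satisfies, with probability at least $1/3$,
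\[
\tv(p,q)\ \ge\
\begin{cases}
(3-4/k)\cdot\opt & \text{if the algorithm is proper,}\\
(2-4/k)\cdot\opt & \text{in general.}
\end{cases}
\]
\end{theorem}

\paragraph{Proofs overview.}
Suppose that an estimate $u$ is noticeably farther from $q_i$ than $p$ is. Then $u$ gives more mass than $p$ to the set $\{u>q_i\}$, so shrinking $u$ on this set and spreading the freed mass proportionally raises the log-likelihood $\Ex_p\ln u$. Such an argument usually costs a factor $\log|\X|$, because $u$ might concentrate on a single point. The key observation is that this cannot happen here: \emph{the estimate grows only at points where it does not exceed some $q_i$}. It therefore stays below $2n$ times the average of the candidates. Starting from that average, the log-likelihood can rise by at most $\ln(2n)$, whatever $\X$ and $p$ are. We do not know which $i$ to use, so we mix the $n$ moves by Bayes' rule, at a further cost of $\ln n$.

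For the lower bounds, we perturb the uniform density by $\pm\varphi$ for a random function $\varphi$, and check that the sample typically carries no information about the sign.

\subsection{Open Questions and Future Research}

The argument leaves the following questions untouched.
\begin{itemize}
\item Our algorithm uses the exact masses that the current estimate gives to $n$ sets. This needs no samples from $p$, but it may be slow. Can the update be implemented within the running times of \citet{KST26} and \citet{AACSSZ26}?
\item The adaptive method of \citet{BKM19} also applies to other integral probability metrics. Our bound on the estimate uses the form of the optimal tests for total variation. What replaces it for other metrics?
\end{itemize}

\section{Preliminaries}

\paragraph{Densities.}
In Section~\ref{sec:ub} the reference measure is $\mu=\frac1n\sum_i q_i$. A \emph{density} is a measurable function $u:\X\to[0,\infty)$ with $\int u\,d\mu=1$, and we identify it with the distribution $u(A)=\int_A u\,d\mu$. Since $q_i\le n\mu$ as measures, we can fix densities for the candidates that satisfy
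\[
0\le q_i(x)\le n\qquad\text{for every }x\in\X.
\]
The target $p$ need not have a density. We use it only to take expectations $\Ex_p$ of bounded functions that are defined at every point. Recall that $\tv$ is a metric, that it is convex in each argument, and that $\tv(u,v)=u(A)-v(A)$ for densities $u,v$ and $A=\{u>v\}$.

\paragraph{Concentration.}
We use the Azuma--Hoeffding inequality in the following form \citep[Lemma A.7]{CBL06}. Let $x_1,\dots,x_m$ be independent samples from $p$, and let each function $L_t:\X\to[-c,c]$ be determined by $x_1,\dots,x_{t-1}$. Then for $a>0$,
\begin{equation}\label{eq:azuma}
\Pr\Bigl[\ \sum_{t=1}^m\Ex_pL_t>\sum_{t=1}^mL_t(x_t)+mca\ \Bigr]\le e^{-ma^2/2}.
\end{equation}
Here $\Ex_pL_t=\int L_t\,dp$ is computed with $x_1,\dots,x_{t-1}$ held fixed.

\section{Upper Bound}\label{sec:ub}

Put $\eta=\eps/5$. For a density $u$, define the \emph{proposal} of candidate $i$ to be the function
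\begin{equation}\label{eq:T}
T_iu=u\cdot\bigl(1+\eta\,(u(A_i)-\one_{A_i})\bigr),\qquad\text{where } A_i=\{x:u(x)>q_i(x)\}.
\end{equation}
In words: draw a point from $u$, and if it lands in $A_i$, then with probability $\eta$ replace it by a new draw from $u$. The algorithm appears in Figure~\ref{fig:alg}.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}{\bf A factor $2$ learner}\end{center}
Given: the class $\Q$, the parameter $\eta$, and samples $x_1,\dots,x_m$ from $p$.
\begin{enumerate}
\item Set $u_1\equiv1$, and $w_1(i)=1/n$ for all $i$.
\item For $t=1,\dots,m$, mix the proposals and then apply Bayes' rule:
\[
u_{t+1}=\sum_{i=1}^n w_t(i)\,T_iu_t,
\qquad\qquad
w_{t+1}(i)=w_t(i)\,\frac{(T_iu_t)(x_t)}{u_{t+1}(x_t)}.
\]
\item Output $q=\frac1m(u_1+\dots+u_m)$.
\end{enumerate}
\end{tcolorbox}
\caption{The algorithm of Theorem~\ref{thm:ub}. Note that $u_{t+1}$ is formed before $x_t$ is read.}
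\label{fig:alg}
\end{figure}

\subsection{A Single Proposal}

\begin{lemma}\label{lem:step}
Let $u$ be a density with $0<u\le 2n$ everywhere. Then $T_iu$ is also such a density, and for every distribution~$p$,
\[
\Ex_p\ln\frac{T_iu}{u}\ \ge\ \eta\bigl(u(A_i)-p(A_i)-\eta\bigr)\ \ge\ \eta\bigl(\tv(u,q_i)-\tv(p,q_i)-\eta\bigr).
\]
\end{lemma}

\begin{proof}
Write $T_iu=u\cdot(1+z)$ with $z=\eta(u(A_i)-\one_{A_i})$. Since $|z|\le\eta$ and $\int zu\,d\mu=0$, this is a positive density. On $A_i$ we have $T_iu\le u\le2n$, and outside $A_i$ we have $T_iu\le2u\le2q_i\le2n$.

The first inequality follows by taking $\Ex_p$ in $\ln(1+z)\ge z-z^2\ge z-\eta^2$, which is valid as $|z|\le\eta\le1/2$. The second holds because $u(A_i)-q_i(A_i)=\tv(u,q_i)$ and $p(A_i)-q_i(A_i)\le\tv(p,q_i)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ub}}

By Lemma~\ref{lem:step} and induction, each $u_t$ is a density with $0<u_t\le2n$, and each $w_t$ is a positive probability vector. The assumption on $m$ reads $m\eta^2\ge2\ln(2n/\delta)$.

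Fix $i$ and let $L_t=\ln(T_iu_t/u_{t+1})$. This function is determined by $x_1,\dots,x_{t-1}$. Both $T_iu_t$ and $u_{t+1}$ lie between $(1-\eta)u_t$ and $(1+\eta)u_t$, so $|L_t|\le\ln\frac{1+\eta}{1-\eta}\le3\eta$. By the update rule for the weights,
\[
\sum_{t=1}^mL_t(x_t)=\ln\frac{w_{m+1}(i)}{w_1(i)}\le\ln n.
\]
Hence, by~\eqref{eq:azuma} with $c=3\eta$ and $a=\eta$, we have $\sum_t\Ex_pL_t\le\ln n+3m\eta^2$, except with probability at most $e^{-m\eta^2/2}\le\delta/n$. Assume that this bound holds. Since $\ln(T_iu_t/u_t)=L_t+\ln(u_{t+1}/u_t)$ and $u_1\equiv1$, a second telescoping gives
\[
\sum_{t=1}^m\Ex_p\ln\frac{T_iu_t}{u_t}
\ =\ \sum_{t=1}^m\Ex_pL_t+\Ex_p\ln u_{m+1}
\ \le\ \ln n+3m\eta^2+\ln(2n)\ \le\ 4m\eta^2 .
\]
By Lemma~\ref{lem:step} and the convexity of $\tv$, the left side is at least $m\eta\,(\tv(q,q_i)-\tv(p,q_i)-\eta)$. Therefore
\[
\tv(q,q_i)\le\tv(p,q_i)+5\eta=\tv(p,q_i)+\eps.
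\]
A union bound over $i$ proves~\eqref{eq:goal}. Finally, if $q_i$ is the candidate nearest to $p$, then $\tv(p,q)\le\tv(p,q_i)+\tv(q_i,q)\le2\cdot\opt+\eps$.\qed

\begin{remark}
If one wants $2$-learnability without the optimal sample complexity, then the weights and the martingale can be dropped too. Start from $u\equiv1$. In each round, estimate the $n$ numbers $u(A_i)-p(A_i)$ to within $\eta$ from fresh samples. If the $i$th estimate exceeds $3\eta$ for some $i$, replace $u$ by $T_iu$, and otherwise stop. By Lemma~\ref{lem:step}, each replacement raises $\Ex_p\ln u$ by at least $\eta^2$. This quantity starts at $0$ and never exceeds $\ln(2n)$, so there are at most $\ln(2n)/\eta^2$ replacements. On stopping, $\tv(u,q_i)-\tv(p,q_i)\le u(A_i)-p(A_i)\le4\eta$ for all $i$.
\end{remark}

\section{Lower Bounds}\label{sec:lb}

The hard instance is the one in the revised version of \citet{BKM19}, which adapts \citet{CDSS14} and repairs a gap found by \citet{AACS26}. We read both bounds off one likelihood computation, a simple case of the moment matching used in distribution testing \citep[e.g.][]{RRSS09}. In this section densities are taken with respect to the uniform measure.

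\begin{proof}[Proof of Theorem~\ref{thm:lb}]
\textbf{Construction.}
Let $\beta=1/(k-1)$, and let $\sigma$ equal $-1$ on the left half of $[0,1]$ and $+1$ on the right half. The class consists of $q_s=1+s\beta\sigma$ for $s=\pm1$.

Take an even $B$ with $2B^2\ge m^3$ and $B\ge km$. Cut $[0,1]$ into $B$ equal intervals, called blocks, and cut each block into $k$ equal cells. Mark one cell in each block, uniformly and independently. Let $\varphi=-\sigma$ on the marked cells and $\varphi=\beta\sigma$ elsewhere. On every block, $\varphi$ has average $0$ and $|\varphi|$ has average $2/k$. Also $\Ex\varphi(x)=0$ for every fixed $x$. The target is $p_s=1+s\varphi$, where $s$ is an independent uniform sign. Integrating over marked and unmarked cells gives
\[
\tv(p_s,q_s)=\frac{1+\beta}{2k}=\frac\beta2,
\qquad
\tv(p_s,q_{-s})=\frac{1-\beta}{2k}+\frac1k=\Bigl(3-\frac4k\Bigr)\frac\beta2 .
\]
Thus $\opt=\beta/2$. It suffices to show that the algorithm incurs the stated error with probability at least $1/3$ on this random target, since it then does so on some fixed target.

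\smallskip\noindent
\textbf{The sign is hidden.}
Every block has mass $1/B$ under every target. So with probability at least $1-\binom m3/B^2\ge2/3$, no block contains three samples. Condition on such a sample $x_1,\dots,x_m$, and let $U$ be the union of the blocks that it misses. The likelihood $\prod_t(1+s\varphi(x_t))$ does not involve $\varphi|_U$, and its average over the remaining marks is a product over blocks. A block with one sample contributes $1$, and a block with two samples $x,y$ contributes $1+\Ex[\varphi(x)\varphi(y)]$. Neither depends on $s$. Hence, given the sample, $s$ is uniform and independent of the pair $(q,\varphi|_U)$, where $q$ is the output.

\smallskip\noindent
\textbf{The two bounds.}
A proper algorithm therefore outputs $q_{-s}$ with conditional probability $1/2$, which proves the first bound. For the second, let $\|\cdot\|_U$ be the variation norm of a signed measure restricted to $U$. The length of $U$ is at least $1-m/B\ge1-1/k$, so
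\[
\|q-p_{+1}\|_U+\|q-p_{-1}\|_U\ \ge\ 2\int_U|\varphi|\ \ge\ \frac4k\Bigl(1-\frac1k\Bigr).
\]
Both terms on the left are determined by $(q,\varphi|_U)$. So with conditional probability at least $1/2$, the term with the true sign is at least half of the right side, and then
\[
\tv(q,p_s)\ \ge\ \tfrac12\|q-p_s\|_U\ \ge\ \frac1k\Bigl(1-\frac1k\Bigr)
\ =\ 2\Bigl(1-\frac1k\Bigr)^2\opt\ \ge\ \Bigl(2-\frac4k\Bigr)\opt.\qedhere
\]
\end{proof}

\begin{remark}
Replacing each cell by a point gives the same bounds on a domain of $M=Bk$ points. The proper bound did not use $B\ge km$, so it holds for all $m\le(2B^2)^{1/3}$. On these domains this includes the range $m\le\sqrt{M\beta}$ in the finite-domain lower bound of \citet{BKM19}, because $M\beta\le3B/2$.
\end{remark}

\end{document}
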